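# Size-Independent Lower Bounds for Resilient Movement-Based Coresets and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering algorithm is resilient if few points change their center when all pairwise distances are perturbed by a factor $1\pm\xi$. The known lower bound on the fraction of reassigned points decays with the number of extra centers. This leaves open whether a large enough coreset can be arbitrarily resilient. We show that it cannot if points are assigned to nearby representatives.

Consider a randomized algorithm that keeps at most half of its input points and moves the average point by at most a small constant fraction of the diameter. In the worst case, it reassigns an $\Omega(\min\{1,D\xi\})$ fraction of the points in doubling dimension $D\ge3$, an $\Omega(\min\{1,\xi d/\log d\})$ fraction in $\mathbb R^d$ for $d\ge2$, and an $\Omega(\xi/\log(2/\xi))$ fraction on the line. We also construct coresets for $k$-median and $k$-means of size $k\cdot O(1/\varepsilon)^D\log n$ that reassign an $O(D\xi)$ fraction. Thus the first bound is tight, and the second is tight up to a factor $\log d$.

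## 1. Introduction

A standard way to summarize geometric data is to move each point to a nearby representative and record how many points each representative receives. If the total movement is small, the summary is a coreset: it approximately preserves the cost of every clustering. Distances are usually known only approximately, so one would also like the assignment to survive small errors in them.

Ahmadian et al. (2024) formalized this requirement as *resilience*. An algorithm is run with the same random seed on two inputs whose distances agree up to a factor $1\pm\xi$, and one measures the expected fraction $\gamma(\xi)$ of points that change their center.

Bateni et al. (2026) extended the notion to coresets. They state a construction in $\mathbb R^d$ with $\gamma(\xi)=O(\sqrt d\,(1+\xi)/\log\varepsilon^{-1})$. They also show that an $\alpha$-approximation for $k$-median with $\beta k$ centers must reassign an $\Omega(\xi/(\alpha\beta\ln(\alpha\beta)))$ fraction of the points, with similar bounds for $k$-means and $k$-center. Both results suggest that adding representatives can make $\gamma(\xi)$ arbitrarily small.

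**Our Contributions.** We show that there is a limit that does not depend on the number of representatives, and we nearly determine it. Call an algorithm *local* if it moves the average point by at most $\varepsilon_0$ times the diameter, where $\varepsilon_0$ is a small absolute constant. The lower bounds below hold for every local algorithm with at most $n/2$ representatives, whenever $n$ is a power of two. The upper bounds are attained by our coresets. Constant factors are omitted.

| Inputs | Lower bound on $\gamma(\xi)$ | Upper bound |
|---|---|---|
| Doubling dimension $D\ge3$ | $\min\{1,D\xi\}$ | $\min\{1,D\xi\}$ |
| $\mathbb R^d$, $d\ge2$ | $\min\{1,\xi d/\log d\}$ | $\min\{1,d\xi\}$ |
| $\mathbb R^d$, $d\ge2$, $n\le2^{O(d)}$ | $\min\{1,d\xi\}$ | $\min\{1,d\xi\}$ |
| The line | $\xi/\log(2/\xi)$ | $\xi$ |

These bounds have two consequences for earlier work.

**(1) Bi-criteria clustering.** In the plane, every $\alpha$-approximation with $\beta k$ centers has $\gamma(\xi)=\Omega(\xi)$ once $k\ge\mathrm{poly}(\alpha)$ and $n\ge2\beta k$. This removes the dependence on $\alpha$ and $\beta$ from the previous bound, at the price of one more dimension. On the line we remove it at the price of a factor $\log(2/\xi)$.

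**(2) Coresets.** For fixed $\xi$, the resilience of a movement-based coreset of sublinear size cannot tend to zero with $\varepsilon$. In particular, the size, movement and resilience guarantees stated by Bateni et al. cannot all hold (Remark 4.8).

Our lower bounds do not apply to coresets that assign points to distant representatives. We leave the two logarithmic gaps in the table open.

**Overview and intuition.** The earlier lower bound deforms an instance until its old solution becomes too expensive. A finer solution survives a longer deformation, so that argument weakens as the size grows.

We instead use one small random perturbation $P\to P'$ with two properties. First, $(P,P')$ and $(P',P)$ have the same distribution. Second, any two nearby points selected by looking at $P$ tend to be farther apart in $P'$. A point therefore tends to be closer to its $P$-representative in $P$, and closer to its $P'$-representative in $P'$. The two representatives must often differ.

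The difficulty is to obtain the second property at every scale while *every* distance changes by only a factor $1\pm O(1/\text{dimension})$. In doubling metrics we reshuffle all levels of a binary tree at once. In Euclidean space we embed a random torus using random characters, and resample one of them. The input does not reveal the geometry of the torus exactly, and as a result the algorithm systematically underestimates the distances of the pairs it selects.

**Related work.** The closest work is that of Ahmadian et al. (2024) and Bateni et al. (2026). We use their model, and we follow Bateni et al. in subdividing a perturbation into a chain of close instances. Movement-based coresets go back to Har-Peled & Mazumdar (2004) and Frahling & Sohler (2005); see Dallal & Krauthgamer (2026) for a recent use.

*Other notions of stability.* Consistent clustering (Lattanzi & Vassilvitskii, 2017) and average sensitivity (Yoshida & Ito, 2022) concern inserted or deleted points. Kumabe & Yoshida (2023) study perturbed edge weights. Epasto et al. (2020) prove a logarithmic lower bound for smoothly choosing a near-best option from a list. There the scores are unconstrained, whereas ours must come from one low-dimensional metric.

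*Techniques.* Testing an exchangeable pair with an antisymmetric function is an idea of Stein (1986). Our embedding of the circle follows Assouad (1983). Our algorithm combines random priorities and radii (Calinescu et al., 2001) with random delays (Miller et al., 2013). Its analysis uses the harmonic sums of Fakcharoenphol et al. (2003) and a version of the radii of Mettu & Plaxton (2003).

**Outline of the paper.** Section 2 gives the definitions and Section 3 the coreset. Section 4 states the lower bounds and treats doubling metrics and the plane. Section 5 treats high dimensions. Appendices A and B contain the deferred proofs, and Appendix C treats the line.

## 2. Preliminaries

An input $P$ consists of $n\ge2$ distinct points of a metric space, named by identifiers in $[n]$. We write $B(p,r)$ for the set of input points within distance $r$ of $p$. The input has *doubling dimension* at most $D$ if every such ball is covered by $2^D$ balls of half the radius. In that case, for $t\ge1$, a ball of radius $tr$ contains at most $(4t)^D$ points at pairwise distance at least $r$. Subsets of $\mathbb R^d$ have doubling dimension at most $3d$.

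Let $z=1$ for $k$-median and $z=2$ for $k$-means. Put $\mathrm{cost}(P,C)=\sum_p\mathrm{dist}(p,C)^z$, and let $\mathrm{OPT}_k$ be its minimum over sets $C$ of $k$ input points.

An *algorithm* is a measurable map from an input and a random seed to an assignment $\phi_P:[n]\to[n]$. The points in the image are the *representatives*, and their number is the *size*. Each representative is weighted by the number of points assigned to it.

**Definition 2.1** (Resilience). Inputs $P,P'$ are *$\xi$-close*, for $0<\xi\le1$, if all identifiers $p,q$ satisfy
$$(1-\xi)\,\mathrm{dist}(p,q)\le \mathrm{dist}'(p,q)\le(1+\xi)\,\mathrm{dist}(p,q).$$
The *resilience* $\gamma(\xi)$ of an algorithm on a class of inputs is the supremum of $\mathbb P[\phi_P(p)\ne\phi_{P'}(p)]$ over $\xi$-close pairs in the class. Here $p\in[n]$ is uniform, and both runs use the same seed.

This is the fraction of points counted in Lemma 3.6 of Bateni et al. Counting the symmetric difference of the two outputs doubles it.

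**Definition 2.2** (Movement and locality). An assignment is a *$(k,\varepsilon)$-movement coreset* if $\sum_p\mathrm{dist}(p,\phi_P(p))^z\le\varepsilon^z\mathrm{OPT}_k$. An algorithm is *local* if $\mathbb E\,\mathrm{dist}(p,\phi_P(p))\le\varepsilon_0\,\mathrm{diam}(P)$ for every input $P$, where $p$ is uniform. The constant $\varepsilon_0\le1/32$ is fixed in Section 5.

Any $k$ centers $C$ in the ambient space satisfy $\mathrm{OPT}_k\le2^z\mathrm{cost}(P,C)$. By Minkowski's inequality, a movement coreset therefore preserves every such cost within a factor $1\pm O(\varepsilon)$.

## 3. Resilient Coreset Construction

Fix $z\in\{1,2\}$ and a target size $1\le s<n$. The construction uses only distances and identifiers.

**Step 1: Rescaling.** Rescale the distances so that $\mathrm{OPT}_s=s$.

**Step 2: Random delays.** Draw independent uniform numbers $U_q\in[0,1]$ for $q\in[n]$. Define
$$a_p(q)=\mathrm{dist}(p,q)+U_q^{1/z},\qquad b_p=\min_q a_p(q),\qquad S=\{q:a_q(q)=b_q\}.$$

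**Step 3: Assignment.** For $t\in[0,1]$, call $q$ *eligible* for $p$ if $a_p(q)\le e^tb_p$. Let $\phi^t(p)$ be the eligible point with the least $U_q$. Draw $\tau$ uniformly from $[0,1]$ and assign $p$ to $\phi^\tau(p)$.

**Step 4: Acceptance.** Let $Y=|S|+\sum_pb_p^z$. Accept if $Y$ is at most a threshold drawn uniformly from $[54s,108s]$. Otherwise repeat Steps 2–4 with fresh shared randomness.

**Theorem 3.1.** *The output always has size $O(s)$ and satisfies $\sum_p\mathrm{dist}(p,\phi_P(p))^z=O(\mathrm{OPT}_s)$. On inputs of doubling dimension at most $D$, where $D\ge1$, the resilience is $O(D\xi)$.*

**Corollary 3.2.** *For $0<\varepsilon\le1$ there are $(k,\varepsilon)$-movement coresets of size $k\cdot O(1/\varepsilon)^D\log n$ and resilience $O(D\xi)$. In $\mathbb R^d$ the same holds with $d$ in place of $D$.*

### 3.1. Analysis

**Coreset guarantee.** We first study one round of Steps 2–4.

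**Lemma 3.3.** *Every representative lies in $S$, and $\mathbb EY\le27s$.*

*Proof.* If $q\notin S$, some $q'$ has $a_q(q')<U_q^{1/z}$. Then $U_{q'}<U_q$, and the triangle inequality gives $a_p(q')<a_p(q)$ for all $p$. Hence no point chooses $q$.

Let $A$ be a cluster of an optimal solution with $s$ centers, and let $c$ be its center. The point $q\in A$ with the least $U_q$ is uniform in $A$, and $\mathbb EU_q\le1/|A|$. Every $p\in A$ satisfies
$$b_p^z\le3\left(\mathrm{dist}(p,c)^z+\mathrm{dist}(c,q)^z+U_q\right).$$
Summing over all points gives $\mathbb E\sum_pb_p^z\le3(2\,\mathrm{OPT}_s+s)=9s$.

Finally, $q\in S$ exactly when $U_q\le t_q:=\min\{1,\min_{q'\ne q}a_q(q')^z\}$. The threshold $t_q$ is independent of $U_q$, and $b_q^z=\min\{U_q,t_q\}$. Thus $\mathbb P[q\in S]=\mathbb Et_q\le2\,\mathbb Eb_q^z$, and $\mathbb E|S|\le18s$. $\square$

**Resiliency guarantee.** Let $J_p$ be the number of values taken by $\phi^t(p)$ for $t\in[0,1]$. The next lemma is proved in Appendix A.

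**Lemma 3.4.** *In doubling dimension at most $D$, we have $\sum_p\mathbb EJ_p=O(Dn)$.*

*Proof of Theorem 3.1.* By Lemma 3.3, a round accepts with probability at least $1/2$. An accepted round has $Y\le108s$. Since $\mathrm{dist}(p,\phi^\tau(p))\le e\,b_p$, the size and movement bounds follow.

For resilience we may assume $\xi\le1/2$. After Step 1, the distances of two $\xi$-close inputs agree within a factor $e^{\pm3\xi}$. The ratios $a_p(q)/b_p$ therefore agree within $e^{\pm6\xi}$. So the eligible set of $p$ in $P'$ lies between its eligible sets in $P$ for the parameters $\tau-6\xi$ and $\tau+6\xi$.

The function $t\mapsto\phi^t(p)$ has $J_p-1$ jumps. The two runs choose the same point unless $\tau$ is within $6\xi$ of a jump or of an endpoint of $[0,1]$. This has probability at most $12\xi\,\mathbb EJ_p$, which is $O(D\xi)$ on average over $p$.

Each $b_p^z$ and each $t_q$ changes by a factor $e^{\pm6\xi}$. Hence $\mathbb E|Y-Y'|=O(\xi s)$, and the two acceptance decisions differ with probability $O(\xi)$. The expected number of rounds reached by both runs is at most two, so a union bound over rounds completes the proof. $\square$

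*Proof of Corollary 3.2.* We use the rings of Har-Peled & Mazumdar (2004). Let $C^*$ be optimal and let $R^z=\mathrm{OPT}_k/n$. For $c\in C^*$ and $0\le i\le\lceil\log_2n\rceil$, take a $\delta2^iR$-net of $B(c,2^iR)$. It has $O(1/\delta)^D$ points, or $O(1/\delta)^d$ in $\mathbb R^d$.

Every $p$ is within $2\delta\max\{R,\mathrm{dist}(p,C^*)\}$ of a net point. Thus $\mathrm{OPT}_s\le2(2\delta)^z\mathrm{OPT}_k$ for $s=k\cdot O(1/\delta)^D\log n$. Take $\delta$ to be a small constant times $\varepsilon$ and apply Theorem 3.1. If $s\ge n$, use the identity assignment. $\square$

## 4. Hardness for Resilient Coresets and Clustering

In the following theorems, $n$ is any power of two, $0<\xi\le1$, and $c>0$ is an absolute constant. The algorithm may depend on $n$ and $\xi$, and its running time is unrestricted.

**Theorem 4.1.** *Let $D\ge3$ be an integer. On $n$-point inputs of doubling dimension at most $D$, every local algorithm of expected size at most $n/2$ has $\gamma(\xi)\ge c\min\{1,D\xi\}$.*

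**Theorem 4.2.** *Let $d\ge2$. On $n$-point inputs in $\mathbb R^d$, every local algorithm of expected size at most $n/2$ satisfies both*
$$\gamma(\xi)\ge c\min\{1,\xi d/\log d\}\qquad\text{and}\qquad\gamma(\xi)\ge c\min\{1,\xi d\,n^{-12/d}\}.$$

**Theorem 4.3.** *On $n$-point inputs in $\mathbb R$, every local algorithm of expected size at most $n/2$ has $\gamma(\xi)\ge c\,\xi/\log(2/\xi)$.*

**Corollary 4.4.** *These bounds apply to the following algorithms whenever their expected size is at most $n/2$:*

1. *algorithms that return $(k,\varepsilon)$-movement coresets with $\varepsilon\le\varepsilon_0$;*
2. *algorithms for $k$-median, $k$-means or $k$-center whose assignment has expected cost at most $\alpha\ge1$ times the optimum, provided $k\ge(2\alpha/\varepsilon_0)^D$. In $\mathbb R^d$, take $D=3d$.*

*Proof.* In the first case, $\mathrm{OPT}_k\le n\,\mathrm{diam}(P)^z$. In the second, $k$ balls of radius $\varepsilon_0\,\mathrm{diam}(P)/\alpha$ cover $P$. Locality follows in both cases, using Jensen's inequality for $k$-means. $\square$

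All three theorems rest on the following lemma. From now on $p$ is uniform in $[n]$. Every fixed point of $\phi_P$ is a representative, so the size assumption gives
$$\mathbb P[\phi_P(p)\ne p]\ge1/2.\tag{1}$$

**Lemma 4.5.** *Let $P,P'$ be random inputs and let $\psi:[n]^2\to[-1,1]$ be a random function, jointly independent of $p$ and the seed. Suppose that $(P,P',\psi)$ and $(P',P,-\psi)$ have the same distribution. Suppose also that, with probability at least $1-\delta$, a chain of at most $T$ $\xi$-close steps within the input class joins $P$ to $P'$. Then*
$$T\gamma(\xi)\ge\mathbb E\,\psi(p,\phi_P(p))-\delta.$$

*Proof.* By symmetry,
$$2\,\mathbb E\,\psi(p,\phi_P(p))=\mathbb E\left[\psi(p,\phi_P(p))-\psi(p,\phi_{P'}(p))\right]\le2\,\mathbb P[\phi_P(p)\ne\phi_{P'}(p)].$$
A union bound along the chain shows that the last probability is at most $T\gamma(\xi)+\delta$. $\square$

**Lemma 4.6.** *Let $P,P'$ lie in the span of the first $\lfloor d/2\rfloor$ coordinates of $\mathbb R^d$. If corresponding squared distances are within a factor $1+\kappa$ of each other, a chain of at most $\kappa/\xi+2$ $\xi$-close steps in $\mathbb R^d$ joins $P$ to $P'$.*

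*Proof.* If $p$ has positions $y_p$ and $y'_p$, place it at $(\sqrt{1-t}\,y_p,\sqrt t\,y'_p)$. Squared distances are affine in $t$, so $\lceil\kappa/\xi\rceil$ equal steps take us from $t=0$ to $t=1$. One isometry finishes the chain. $\square$

### 4.1. Hardness Construction

Let $n=2^L$. Give the points addresses in $\{0,1\}^L$ by a uniformly random bijection. For $p\ne q$, let $j(p,q)$ be the length of the longest common prefix of their addresses.

**Reshuffling.** With equal probability, cut the positions into blocks as $(1,2),(3,4),\dots$ or as $(1),(2,3),(4,5),\dots$. A leftover final position forms its own block. For each string $u$ that can precede a two-bit block, draw an independent uniform permutation $\pi_u$ of $\{0,1\}^2$. In every address, replace each two-bit block $w$ by $\pi_u(w)$, where $u$ is the *old* prefix before that block.

Let $j'$ denote the new prefix lengths. Put $\psi(p,q)=j(p,q)-j'(p,q)\in\{-1,0,1\}$, and put $\psi(p,p)=0$.

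**Instances.** We fix a metric on addresses. Then $P$ is defined by the old addresses and $P'$ by the new ones. For a fixed cut, the reshuffle is a uniform element of a group of permutations of $\{0,1\}^L$, so its inverse has the same distribution. Since the old addresses are uniform, the symmetry required by Lemma 4.5 holds.

### 4.2. Analysis

**Lemma 4.7.** *If all pairs with $j=0$ are at distance at least $\mathrm{diam}(P)/4$, then $\mathbb E\,\psi(p,\phi_P(p))\ge1/24$.*

*Proof.* Condition on the old addresses, the seed and $p$. This fixes $q=\phi_P(p)$ and leaves the reshuffle random. Suppose $q\ne p$, so that the addresses first differ at position $j+1$.

A uniform pair of distinct two-bit strings has equal first bits with probability $1/3$. So if position $j+1$ is second in its block, then $\psi=1$ with probability $2/3$ and $\psi=0$ otherwise. If it is first, then $\psi=-1$ with probability at most $1/3$ and $\psi=0$ otherwise.

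For $j\ge1$ these two cases are equally likely, and the mean of $\psi$ is at least $1/6$. For $j=0$ only one of the cuts can change the pair, and the mean is at least $-1/6$. Locality gives $\mathbb P[j=0]\le4\varepsilon_0\le1/8$. By (1),
$$\mathbb E\psi\ge\tfrac16\,\mathbb P[q\ne p]-\tfrac13\,\mathbb P[j=0]\ge\tfrac1{24}.\qquad\square$$

*Proof of Theorem 4.1.* Let $b=D-2$, and use the ultrametric $\mathrm{dist}=2^{-j/b}$. Distances in $P$ and $P'$ are within a factor $2^{1/b}\le1+1/b$. Linear interpolation of the two metrics therefore gives a chain of $\lceil1/(b\xi)\rceil$ steps.

It remains to check the doubling dimension along the chain. Every intermediate distance lies between $2^{-(j+1)/b}$ and $2^{-(j-1)/b}$. Given $r$, put $i=\lceil b\log_2(1/r)\rceil$. Points in a ball of radius $r$ share their first $i-1$ old bits. Points that share their first $i+b+1$ old bits are within $r/2$ of each other. (Prefix lengths are truncated to $[0,L]$.) Hence $2^{b+2}=2^D$ balls of radius $r/2$ suffice. Lemmas 4.5 and 4.7 now give the theorem. $\square$

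*Proof of Theorem 4.2 for bounded $d$.* Place the address $w$ at $\sum_iw_i3^{-i}$ on the first axis. Distances then lie between $\frac12\,3^{-j-1}$ and $\frac32\,3^{-j-1}$. Lemma 4.7 applies, and so does Lemma 4.6 with $\kappa=80$. Thus $\gamma(\xi)=\Omega(\xi)$ for every $d\ge2$. $\square$

**Remark 4.8** (Integer inputs). Build the planar chain for $\xi/3$, scale all its instances by a large constant times $3^L/\xi$, and round the coordinates. The steps are then $\xi$-close, and Lemma 4.7 still applies. So $\gamma(\xi)=\Omega(\xi)$ holds on $[\Delta]^2$ with $\Delta=O(n^2/\xi)$.

Now fix $d=2$, $k=1$ and $\xi=1/2$. Theorem 3.1 of Bateni et al. (2026) states size $O_\varepsilon(\log^2\Delta)$ and resilience $O(1/\log\varepsilon^{-1})$. The proof of their Lemma 3.2 bounds the movement by $O(\varepsilon)\mathrm{OPT}$. For small $\varepsilon$ and large $n$, these three statements contradict our bound. Their Lemma 3.6 assumes that a point keeps its representative whenever the image of its light cell is not cut. However, the pivot cell containing that image may hold a different set of points.

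## 5. Hardness in High Dimensions

We start with the second bound of Theorem 4.2, which shows the idea at a single scale.

*Proof of the second bound.* Let $m=\lfloor d/2\rfloor$, and let $P$ consist of independent uniform points $y_p\in[0,1]^m$. Obtain $P'$ by choosing a uniform coordinate $I$ and resampling it for all points. Put
$$\psi(p,q)=(y'_{p,I}-y'_{q,I})^2-(y_{p,I}-y_{q,I})^2.$$
For $q=\phi_P(p)$, the first term has mean $\frac16\mathbb P[q\ne p]\ge\frac1{12}$. The second has mean $\mathbb E\,\mathrm{dist}(p,q)^2/m\le\varepsilon_0$.

A ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$. By a union bound, with probability at least $0.99$ all squared distances in both inputs are $\Omega(mn^{-4/m})$. Each changes by at most $1$. Now apply Lemma 4.6 with $\kappa=O(n^{4/m}/m)$, followed by Lemma 4.5, and use $m\ge d/3$. $\square$

For large $n$ this argument fails, because some pairs differ almost only in coordinate $I$. We need an instance in which no coordinate dominates *any* distance.

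### 5.1. Hardness Construction

Let $m$ be large and let $N=25m$. All $o(1)$ terms refer to $m\to\infty$ and are uniform in $n$, $\xi$ and the algorithm. Write $\|t\|$ for the distance from $t$ to the nearest integer. Put $\theta=\log_m4$, so that any fixed power of $m$ becomes a constant when raised to the power $\theta$. Lemmas 5.1–5.3 are proved in Appendix B.

**Lemma 5.1.** *There is a map $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^{O(\log m)}$ with $|\Gamma(a)-\Gamma(b)|=\Theta(\|a-b\|^\theta)$, where the implied constants are absolute.*

**The torus.** Draw a lattice of determinant one from the $SL_m(\mathbb R)$-invariant probability measure. Scale it by $R=m^4$ and call the result $\Lambda$. Let $\Lambda^*$ be its dual, let $\mathbb T=\mathbb R^m/\Lambda$, and let $|x|_\Lambda$ be the distance from $x$ to $\Lambda$. We write $\lambda_1$ for the length of a shortest nonzero lattice vector and $\mathrm{cov}$ for the covering radius.

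Before scaling, the expected number of nonzero lattice points in a set equals its volume (Siegel, 1945), and the dual lattice has the same distribution. The unit ball has volume $o(1)$, so with probability $1-o(1)$ both unscaled lattices have $\lambda_1\ge1$. Every lattice satisfies $\mathrm{cov}(\Lambda)\lambda_1(\Lambda^*)\le m/2$ (Banaszczyk, 1993). Thus with probability $1-o(1)$ the lattice is *good*:
$$\lambda_1(\Lambda)\ge m^4,\qquad\mathrm{cov}(\Lambda)\le m^5,\qquad\mathrm{cov}(\Lambda^*)\le m^{-3}.$$

**The frequencies.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Draw $\omega_0,\dots,\omega_N\in\Lambda^*$ independently, choosing $\omega$ with probability $R^{-m}\varphi(\omega)/\nu(\Lambda)$. Here $\nu(\Lambda)$ is the normalizing constant. Let $W$ be the matrix with rows $\omega_1,\dots,\omega_N$.

**Instances.** Draw independent uniform points $x_1,\dots,x_n\in\mathbb T$. In $P$, point $p$ has position
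$$\big(\Gamma(\langle\omega_1,x_p\rangle),\dots,\Gamma(\langle\omega_N,x_p\rangle)\big)\in\mathbb R^{O(m\log m)}.$$
To obtain $P'$, choose $I\in[N]$ uniformly and replace $\omega_I$ by $\omega_0$. The positions are almost surely distinct unless all frequencies in use are zero. In that case we substitute any fixed input.

### 5.2. Analysis

**Lemma 5.2.** *Suppose that $\mathrm{cov}(\Lambda^*)\le\delta$. Then $1\le\nu(\Lambda)\le e^{\delta^2/2}$. A frequency $\omega$ can be coupled with a standard Gaussian vector so that they are within distance $\delta$, except with probability $\delta^2/2$. Moreover, every $x\in\mathbb T$ satisfies*
$$\mathbb E\cos(2\pi\langle\omega,x\rangle)\le2^{m/2}e^{-\pi^2|x|_\Lambda^2}.$$

The singular values of a standard Gaussian $N\times m$ matrix lie within $\sqrt m+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). Let $\mathcal E$ be the event that $\Lambda$ is good and all singular values of $W$ lie in $[\sqrt N/2,2\sqrt N]$. By the coupling, with probability $1-o(1)$ the event $\mathcal E$ holds and $|\omega_i|\le m$ for all $i$.

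**Lemma 5.3.** *With probability $1-o(1)$, every $x\in\mathbb T$ satisfies $\|\langle\omega_i,x\rangle\|\ge m^{-10}|x|_\Lambda$ for at least $N/10$ indices $i\in[N]$.*

**The perturbation is small.** We also have $\|\langle\omega_i,x\rangle\|\le m|x|_\Lambda$ when $|\omega_i|\le m$. Since $m^\theta=4$, with probability $1-o(1)$ all pairs satisfy
$$\mathrm{dist}(p,q)^2=\Theta(N)\,|x_p-x_q|_\Lambda^{2\theta},\tag{2}$$
while any one frequency contributes only $O(1)\,|x_p-x_q|_\Lambda^{2\theta}$. On this event, Lemma 4.6 applies with $\kappa=O(1/m)$.

**Selected pairs look too close.** Let $q=\phi_P(p)$, and suppose that $q\ne p$. Call the pair *short* if $W$ has rank $m$ and $x_q-x_p$ has a lift $v\in\mathbb R^m$ with $|Wv|\le1/m$. This lift is unique, because $W\Lambda\subseteq\mathbb Z^N$. Call the pair *long* otherwise.

On $\mathcal E$, a long pair has $|x_q-x_p|_\Lambda\ge m^{-2}$. We have $\mathrm{diam}(P)=O(\sqrt N)$, so (2) gives $\mathrm{dist}(p,q)\ge c_1\mathrm{diam}(P)$ for an absolute constant $c_1>0$. We now fix $\varepsilon_0=\min\{1/32,c_1/1000\}$. Locality and (1) give
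$$\mathbb P[\text{long}]\le0.001+o(1),\qquad\mathbb P[\text{short}]\ge0.499-o(1).\tag{3}$$

A vector $v$ chosen independently of $W$ would have $N|v|^2\approx|Wv|^2$. The next lemma is the main step. It shows that the algorithm cannot select such a vector.

**Lemma 5.4.** *The probability that the pair is short and $N|v|^2<1.03\,|Wv|^2$ is $o(1)$.*

*Proof.* Call such an outcome *bad*. We will rerandomize the geometry of the torus without changing the input.

The group $SL_m(\mathbb Z)$ acts freely by right multiplication on integer $N\times m$ matrices of rank $m$. Fix a set $\mathcal Z$ of orbit representatives. When $W$ has rank $m$, we can write uniquely
$$\Lambda=g\mathbb Z^m,\qquad W=Zg^{-1},\qquad Z\in\mathcal Z,\quad g/R\in SL_m(\mathbb R).$$
The invariant measure on lattices is Haar measure on a fundamental domain for $SL_m(\mathbb Z)$, and the translates of that domain tile $SL_m(\mathbb R)$. Hence, with respect to counting measure times Haar measure, $(Z,g)$ has density
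$$f(Z,g)=\mathrm{const}\cdot e^{-\mathrm{tr}(W^\top W)/2}\,\nu(g\mathbb Z^m)^{-N}.$$

Write $x_r=g\,t_r$ for $r\in[n]$. The points $t_r\in\mathbb R^m/\mathbb Z^m$ are uniform and independent of $(Z,g)$, and $Wx_r=Zt_r$. So once $Z$, the points $t_r$, the seed and $p$ are fixed, the input $P$ does not depend on $g$. Neither do the point $q$, the event that the pair is short, or the vector $t=g^{-1}v$.

Put $A=(Z^\top Z)^{1/2}$ and $M=W^\top W$. The matrix $V=M^{1/2}gA^{-1}$ is orthogonal. For a rotation $Q\in SO(m)$, define
$$g_Q=gA^{-1}QA=M^{-1/2}VQA.$$
For fixed $Z$ and $Q$, the map $g\mapsto g_Q$ is a right translation, so it preserves Haar measure. It also preserves $M=g^{-\top}A^2g^{-1}$.

On $\mathcal E$, the matrix $g_Qg^{-1}=M^{-1/2}VQV^{-1}M^{1/2}$ and its inverse have norm at most $4$. The new dual lattice therefore has covering radius at most $4m^{-3}$. Lemma 5.2 gives $f(Z,g_Q)\ge(1-o(1))f(Z,g)$ on $\mathcal E$. Changing variables, we obtain
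$$\mathbb P[\text{not bad}]\ge(1-o(1))\,\mathbb P[\mathcal E,\text{ and not bad after replacing }g\text{ by }g_Q].\tag{4}$$

Now average (4) over a uniform rotation $Q$. For a short pair, the replacement turns $|v|^2/|Wv|^2$ into
$$\frac{|g_Qt|^2}{|Zt|^2}=u^\top M^{-1}u,\qquad u=\frac{VQAt}{|At|}.$$
Given the original outcome, $u$ is uniform on the unit sphere. It therefore suffices to bound $u^\top M^{-1}u$ for a uniform unit vector $u$ independent of $W$.

We have $1/(u^\top M^{-1}u)=\min\{|Ww|^2:\langle w,u\rangle=1\}$. For a Gaussian matrix we may rotate $u$ to the first basis vector. The minimum is then the squared distance from one column to the span of the others, which has distribution $\chi^2_{N-m+1}$. With probability $1-o(1)$, the coupling of Lemma 5.2 changes every $|Ww|$ by a factor $1\pm o(1)$. Hence $Nu^\top M^{-1}u$ tends in probability to $N/(N-m)=25/24>1.03$. The right side of (4), averaged over $Q$, is therefore $1-o(1)$. $\square$

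*Proof of the first bound of Theorem 4.2.* Let $G$ be a standard normal variable, and fix a constant $K$ with $\mathbb E\min\{1.03\,G^2,K\}\ge1.02$. For a pair $(p,q)$, define
$$y_i=\|\langle\omega_i,x_q-x_p\rangle\|,\qquad\sigma=\frac1N\sum_{i=0}^Ny_i^2,$$
$$\psi(p,q)=\frac1K\Big(\min\{y_0^2/\sigma,K\}-\min\{y_I^2/\sigma,K\}\Big).$$
Put $\psi=0$ when $\sigma=0$, which includes the case $q=p$. Exchanging $\omega_0$ and $\omega_I$ preserves the distribution, swaps $P$ with $P'$, and negates $\psi$.

Take $q=\phi_P(p)\ne p$, and condition on everything except $\omega_0$ and $I$. Averaging over $I$ shows that the second minimum has mean at most $1$.

For the first minimum, suppose that $\mathcal E$ holds and that the pair is short and not bad. Then $\sum_{i\ge1}y_i^2=|Wv|^2$ and $|v|\le2/(m\sqrt N)$. By Lemma 5.2, with probability $1-o(1)$ we have $y_0=|\langle\omega_0,v\rangle|=(|G|\pm o(1))|v|$. In that case
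$$\frac{y_0^2}{\sigma}=\frac{\rho}{1+\rho/N},\qquad\text{where }\rho=\frac{Ny_0^2}{|Wv|^2}\ge1.03\,(|G|\pm o(1))^2.$$
So the first minimum has mean at least $1.02-o(1)$. Lemma 5.4 and (3) now give, for large $m$,
$$K\,\mathbb E\,\psi(p,\phi_P(p))\ge0.02\,\mathbb P[\text{short}]-\mathbb P[\text{long}]-o(1)\ge0.008.$$

Choose $m=\Theta(d/\log d)$ so that the instances use at most $\lfloor d/2\rfloor$ coordinates. With probability $1-o(1)$, Lemma 4.6 gives a chain of length $O(1+1/(m\xi))$. Lemma 4.5 then yields $\gamma(\xi)=\Omega(\min\{1,m\xi\})$ once $d$ exceeds an absolute constant. Smaller $d$ was handled in Section 4.2. $\square$

## Impact Statement

This work is theoretical. It identifies limits on the stability that can be promised for geometric data summaries.

## References

- Ahmadian, S., Bateni, M., Esfandiari, H., Lattanzi, S., Monemizadeh, M., and Norouzi-Fard, A. Resilient $k$-clustering. *KDD*, 2024.
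- Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- Bateni, M., Lattanzi, S., Monemizadeh, M., and Norouzi-Fard, A. Resilient coresets and clustering. *ICML*, 2026.
- Calinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
- Dallal, A. and Krauthgamer, R. Dimension reduction and coresets for min-sum $k$-clustering. arXiv:2610.38920, 2026.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Epasto, A., Mahdian, M., Mirrokni, V., and Zampetakis, M. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
- Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.
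- Frahling, G. and Sohler, C. Coresets in dynamic geometric data streams. *STOC*, 2005.
- Har-Peled, S. and Mazumdar, S. On coresets for $k$-means and $k$-median clustering. *STOC*, 2004.
- Kumabe, S. and Yoshida, Y. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.
- Lattanzi, S. and Vassilvitskii, S. Consistent $k$-clustering. *ICML*, 2017.
- Mettu, R. and Plaxton, C. G. The online median problem. *SIAM J. Comput.*, 2003.
- Miller, G., Peng, R., and Xu, S. C. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- Siegel, C. L. A mean value theorem in geometry of numbers. *Ann. of Math.*, 1945.
- Stein, C. *Approximate Computation of Expectations*. IMS, 1986.
- Yoshida, Y. and Ito, S. Average sensitivity of Euclidean $k$-clustering. *NeurIPS*, 2022.

## A. Missing Proofs of Section 3

Let $r_p$ be the least $r\in2^{\mathbb Z}$ with $|B(p,r)|\ge r^{-z}$. Since $r_p\le1$, the number $n_p=r_p^{-z}$ is a positive integer. Lemma 3.4 follows by combining the next two claims.

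**Claim A.1.** $\displaystyle\mathbb EJ_p\le8+O(1)\sum_{l\ge0}2^{-l}\ln\frac{|B(p,2^lr_p)|}{n_p}$.

*Proof.* Number the points $1,\dots,n$ by increasing distance from $p$, and let $V=\min_{i\le n_p}U_i$. Then $b_p\le2\max\{r_p,V^{1/z}\}$. If point $i$ is chosen for some $t\in[0,1]$, three conditions hold:

- (a) $U_i<U_h$ for all $h<i$, since otherwise $h$ is eligible and preferred;
- (b) $\mathrm{dist}(p,i)\le e\,b_p$;
- (c) $U_i\le b_p^z$, since the minimizer of $a_p$ is always eligible.

Suppose $i\le n_p$. Let $V'$ be the least of the other $n_p-1$ values defining $V$, or $1$ if there are none. It is independent of $U_i$ and has mean $1/n_p$. Condition (c) implies $U_i\le4(1/n_p+V')$, which has probability at most $8/n_p$. These indices contribute at most $8$.

Suppose $i>n_p$, and let $l\ge0$ be least with $\mathrm{dist}(p,i)\le2^lr_p$. Condition (a) has probability $1/i$. If $l\ge4$, condition (b) also forces $V>x:=2^{l-4}/n_p$. By Cauchy–Schwarz,
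$$\mathbb P[\text{(a) and }V>x]=\mathbb E\Big[\mathbf 1_{V>x}\min_{h<i}U_h\Big]\le e^{-n_px/2}\,\frac{\sqrt2}{i}.$$
For every $l$, the probability that $i$ is chosen is therefore $O(2^{-l}/i)$. The claim follows from $\sum_{n_p<i\le h}1/i\le\ln(h/n_p)$. $\square$

**Claim A.2.** *For $t\ge1$, we have* $\displaystyle\frac1n\sum_p\ln\frac{|B(p,tr_p)|}{n_p}=O(D\log(2t))$.

*Proof.* We first build nested partitions. Let $X_r=P$ for sufficiently small $r\in2^{\mathbb Z}$. For larger $r$, let $X_r$ be a maximal $r/8$-separated subset of $X_{r/2}$, and link each point of $X_{r/2}$ to a nearest point of $X_r$. The sets of descendants of the points of $X_r$ form a partition $\Pi_r$ into cells of diameter at most $r/2$. By the packing bound, any ball of radius $(t+1)r$ meets at most $H=O(t)^D$ cells of $\Pi_r$.

A cell of $\Pi_r$ containing a point $p$ with $r_p=r$ lies in $B(p,r/2)$. By minimality of $r_p$, it has at most $4r^{-z}$ points.

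For $A\in\Pi_r$, put $w_r(A)=|A|r^z$. Charge each $p$ with $r_p=r$ to a most populous cell $A\in\Pi_r$ that meets $B(p,tr)$. Then $|B(p,tr)|/n_p\le Hw_r(A)$. The cell $A$ receives at most $4Hr^{-z}=4H|A|/w_r(A)$ charges. Treating the cells with $w_r(A)<1$ separately, we get
$$\sum_p\sqrt{\frac{|B(p,tr_p)|}{n_p}}\le n\sqrt H+4H^{3/2}\sum_r\sum_{\substack{A\in\Pi_r\\ w_r(A)\ge1}}\frac{|A|}{\sqrt{w_r(A)}}.$$
Along the cells containing a fixed point, $w_r$ at least doubles whenever $r$ doubles. Each point therefore contributes $O(1)$ to the double sum. The right side is $O(H^{3/2}n)$, and Jensen's inequality finishes the proof. $\square$

## B. Missing Proofs of Section 5

*Proof of Lemma 5.1.* Draw $h_1,\dots,h_H$ uniformly from $\{0,\dots,2m-1\}$, and put $\Phi(a)=H^{-1/2}(e^{2\pi ih_la})_{l\le H}$. This map has norm one and is $4\pi m$-Lipschitz.

If $\|t\|\ge1/(2m)$, summing a geometric series gives $|\mathbb Ee^{2\pi ih_lt}|\le1/2$. By Hoeffding's inequality, $|\Phi(t)-\Phi(0)|^2\ge1/2$ except with probability $e^{-H/32}$. Take a union bound over the multiples of $1/(100m)$ in this range and use the Lipschitz bound. For $H=O(\log m)$, we obtain a map with $|\Phi(a)-\Phi(b)|\ge1/2$ whenever $\|a-b\|\ge1/(2m)$. Define
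$$\Gamma(a)=\Big(\sum_{l\ge0\text{ even}}4^{-l}\Phi(m^la),\ \sum_{l\ge0\text{ odd}}4^{-l}\Phi(m^la)\Big).$$

Given $a\ne b$, choose $j\ge0$ with $m^{-j-1}/2<\|a-b\|\le m^{-j}/2$. Then $\|a-b\|^\theta=\Theta(4^{-j})$. Between $a$ and $b$, term $j$ changes by at least $4^{-j}/2$, and each term $l$ changes by at most $2\cdot4^{-l}$. The terms with $l\le j-2$ change in total by at most
$$4^{-j}\sum_{i\ge2}2\pi m(4/m)^i=O(4^{-j}/m).$$
This proves the upper bound. The half of $\Gamma$ containing term $j$ changes by at least $4^{-j}(1/2-2/15-O(1/m))$, which proves the lower bound. $\square$

*Proof of Lemma 5.2.* Poisson summation gives $\nu(\Lambda)=\sum_{u\in\Lambda}e^{-2\pi^2|u|^2}\ge1$.

The Voronoi cell $\mathcal V$ of $\Lambda^*$ is symmetric, has volume $R^{-m}$, and lies in the ball of radius $\delta$. A Gaussian vector rounds to $\omega\in\Lambda^*$ with probability
$$\varphi(\omega)\int_{\mathcal V}e^{-|u|^2/2}\cosh\langle\omega,u\rangle\,du\ \ge\ e^{-\delta^2/2}R^{-m}\varphi(\omega).$$
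Summing over $\omega$ gives $\nu(\Lambda)\le e^{\delta^2/2}$. Since $\nu(\Lambda)\ge1$, the same inequality shows that the rounded Gaussian is within total variation distance $\delta^2/2$ of a frequency. This gives the coupling.

Poisson summation also gives
$$\nu(\Lambda)\,\mathbb E\cos(2\pi\langle\omega,x\rangle)=\sum_{u\in\Lambda}e^{-2\pi^2|x-u|^2}\le e^{-\pi^2|x|_\Lambda^2}\sum_{u\in\Lambda}e^{-\pi^2|x-u|^2}.$$
Applying it once more bounds the last sum by $R^{-m}\sum_{\omega\in\Lambda^*}\pi^{-m/2}e^{-|\omega|^2}\le2^{m/2}\nu(\Lambda)$. $\square$

*Proof of Lemma 5.3.* Fix a good lattice. Let $\mu(x)$ be the $\lceil N/10\rceil$-th largest of the numbers $\|\langle\omega_i,x\rangle\|$ for $i\in[N]$. We have $\mu(hx)\le h\mu(x)$ for positive integers $h$. When all $|\omega_i|\le m$, the function $\mu$ is $m$-Lipschitz.

Let $2\le h\le m$. Say that $y\in\mathbb T$ is *$h$-spread* if $|ly|_\Lambda\ge m/2$ for all $1\le l<h$. The Fejér kernel
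$$F(t)=\sum_{|l|<h}(1-|l|/h)\cos(2\pi lt)$$
is nonnegative, and it is at least $0.998h$ when $\|t\|\le1/(100m)$. For an $h$-spread point, Lemma 5.2 gives $\mathbb EF(\langle\omega_i,y\rangle)\le1+o(1)$. Hence $\|\langle\omega_i,y\rangle\|\le1/(100m)$ with probability at most $1.01/h$. By independence,
$$\mathbb P\big[\mu(y)\le1/(100m)\big]\le2^{0.47N}(1.01/h)^{0.9N}\le h^{-10m}.$$

We apply this bound to two families. The first consists of the points of order exactly $h$, for $2\le h\le m$. There are at most $h^m$ of each order, and they are $h$-spread because $\lambda_1(\Lambda)\ge m^4$. The second consists of the $m$-spread points of a $\zeta$-net of $\mathbb T$, where $\zeta=1/(200m^2)$. The net can be chosen with at most $(3m^5/\zeta)^m\le m^{8m}$ points.

By a union bound and the Lipschitz property, with probability $1-o(1)$ every $x$ within $\zeta$ of either family has $\mu(x)\ge\eta:=1/(200m)$. Assume this, and let $x\ne0$.

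**Case 1: $|lx|_\Lambda\ge m$ for all $1\le l<m$.** The nearest net point is $m$-spread, so $\mu(x)\ge\eta$.

**Case 2: $|x|_\Lambda\le m$.** Choose an integer $h$ with $m\le h|x|_\Lambda\le2m$. Since $2m^2\le\lambda_1(\Lambda)/2$, the point $hx$ falls under Case 1. Thus $\mu(x)\ge\eta|x|_\Lambda/(2m)$.

**Case 3: $|x|_\Lambda>m$, and $|hx|_\Lambda<m$ for some $2\le h<m$.** Then $x$ is within distance $r=|hx|_\Lambda/h<m$ of a point $y$ with $hy=0$. This point is nonzero, so it belongs to the first family. If $r\le\zeta$, then $\mu(x)\ge\eta$. Otherwise Case 2 applies to $hx$ and gives $\mu(x)\ge\mu(hx)/h\ge\eta\zeta/(2m)$.

Since $|x|_\Lambda\le m^5$, each case gives $\mu(x)\ge m^{-10}|x|_\Lambda$ for large $m$. $\square$

## C. Hardness on the Line

*Proof of Theorem 4.3.* Use the reshuffle of Section 4.1. Put $\delta=\xi/30$, and place the address $w$ at $\sum_iw_i\delta^{i-1}$. Pairs with $j=0$ are at distance at least $(1-2\delta)\,\mathrm{diam}(P)$, so Lemma 4.7 applies. By Lemma 4.5, it suffices to join $P$ to $P'$ on the line in $O(\xi^{-1}\log(2/\xi))$ steps.

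Fix the cut into blocks. A *placement* specifies a map $c_u:\{0,1\}^2\to[0,3]$ for every prefix $u$ that precedes a two-bit block. Its least value must be zero, and its three consecutive gaps must lie in $[\delta,1]$. For one-bit blocks we put $c_u(w)=w$. A point is placed at $\sum\delta^{|u|}c_u(w)$, where the sum is over the blocks $w$ of its old address and $u$ is the prefix before $w$.

The instance $P$ corresponds to $c_u(w)=w_1+\delta w_2$. The instance $P'$ is obtained by composing each of these maps with $\pi_u$.

Suppose two addresses first differ in the blocks $w\ne w'$ after the prefix $u$. Bounding the later blocks by a geometric series shows that, in any placement, their distance is
$$(1\pm4\delta)\,\delta^{|u|}\,|c_u(w)-c_u(w')|.\tag{5}$$

We use two moves on a map $c_u$:

1. Multiply each gap by a factor in $[1-\delta,1+\delta]$, keeping it in $[\delta,1]$.
2. If one gap equals $\delta$ and the other two equal $1$, exchange the endpoints of the small gap.

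Either move changes every difference $|c_u(w)-c_u(w')|$ by a factor in $[1-\delta,1+\delta]$. By (5), making at most one move at every $u$ simultaneously changes all distances by a factor $1\pm11\delta$, which is a $\xi$-close step.

Any gap vector can be reached from any other in $O(\delta^{-1}\log(1/\delta))$ moves of the first kind. Any permutation of four elements is a product of at most six adjacent transpositions. This gives the required chain. $\square$
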